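\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{AsmL}{Assumption L}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sq}{\mathbb{S}}
\begin{document}

\title{Minimax Risk in Estimating a Kink-or-Jump Threshold and Testing Continuity under Batched Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a regression with two linear regimes whose slopes differ by at least a known amount. The threshold may be a kink or a jump, and the investigator chooses the threshold variable in batches of prescribed sizes. For every list of batch sizes we determine, up to constants, the minimax $\ell_1$-risk for the threshold and the smallest detectable departure from continuity. One batch gives the known cube-root rate. Two comparable batches give the root-$n$ rate, which neither further batches nor knowledge of continuity can improve, whereas plans that zoom in on the threshold need at least of order $\log\log n$ batches to reach it. For two equal batches we also find the trade-off between the risks at different jump sizes. The lower bounds assume Gaussian errors and the upper bounds sub-Gaussian errors.
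\end{abstract}

\noindent JEL Classification: C12, C13, C24, C90.

\noindent Keywords: Adaptive Sampling, Continuity Test, Kink, Risk Lower Bound.

\section{\textbf{INTRODUCTION}}

How well a regression threshold can be located depends on what is known about its type. A fixed jump can be located with an error of order $n^{-1}$ (Chan, 1993), and a kink with an error of order $n^{-1/2}$ if continuity is imposed (Feder, 1975; Hansen, 2017). Hidalgo \textit{et al.} (2019) found that least squares has an error of order $n^{-1/3}$ at a kink when continuity is not imposed. Chen (2021) and Hidalgo, Lee, Lee and Seo (2022), henceforth HLLS, showed that no estimator has a smaller order of maximal $\ell_1$-risk when the type is unknown. HLLS took this as a reason to test for continuity instead of looking for a better estimator.

The bound of HLLS is proportional to $(n\overline{f})^{-1/3}$, where $\overline{f}$ bounds the density of the threshold variable. When that variable is a dose, a price or a transfer set in an experiment, its density is chosen by the investigator and can be revised between waves of data collection. We ask how far this freedom can improve the cube-root rate.

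Section \ref{sec:risk} answers the question for every list of batch sizes, in the model with two linear regimes and Gaussian errors. Consider the batch containing the middle observation, and let $n_-$ and $n_+$ be the numbers of observations in the earlier and the later batches. For a slope change bounded away from zero, the minimax risk is of order
\[
\min\bigl\{n^{-1/3}(1+n_-)^{-1/6},\ n_+^{-1/2}\bigr\}.
\]
The constants do not depend on the number of batches, and the result extends to diminishing threshold effects. In particular, two equal batches give the rate $n^{-1/2}$, which is optimal even if the model is known to be continuous. The rate is attained by least squares after a single look at the data, with the follow-up drawn in part from a Cauchy density centered where the two fitted lines cross. Section \ref{sec:test} shows that the same expression is the detection boundary for the continuity hypothesis.

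Adaptive sampling has been studied mainly for thresholds known to be jumps. Hall and Molchanov (2003) proposed sequential methods. Lan \textit{et al.} (2009), the closest earlier work, sample from shrinking intervals around the current estimate, and Mallik \textit{et al.} (2014) do so for a vanishing jump. For the different problem of finding where a smooth monotone curve crosses a given level, Tang \textit{et al.} (2011) pass from the cube-root to the root-$n$ rate with one localized second stage. Castro and Nowak (2008) obtain the same two rates, up to logarithms, for passive and fully sequential learning of a classification threshold at which the signal vanishes linearly. These works do not give the minimax risk for a threshold of unknown type and a given list of batches.

Nor does zooming in solve our problem. We show in Section \ref{sec:two} that zoom-in plans with two batches cannot beat $n^{-4/9}$, and that no bounded number of batches brings them to $n^{-1/2}$. The same section determines which risks can be attained simultaneously at different jump sizes with two equal batches. All proofs are in the Appendix.

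\section{\textbf{MODEL AND ASSUMPTIONS}}

We observe
\begin{equation}
Y_i=X_i'\beta+X_i'\delta\,\I\{Q_i>\tau\}+U_i,\qquad i=1,\dots,n,\label{model}
\end{equation}
where $Q_i\in[0,1]$, $X_i=(1,Q_i)'$ and $\delta=(\delta_1,\delta_2)'$. The threshold lies in a known interval $\T=[t_0,t_1]\subset(0,1)$ of length $\eta>0$. Write $\alpha=(\beta',\delta')'$ and $X_i(t)=(X_i',X_i'\I\{Q_i>t\})'$. The parameter space is
\[
\Theta=\{\theta=(\alpha,\tau)\in\mathbb{R}^4\times\T:\ |\delta_2|\geq\kappa\}.
\]
The two regression lines differ by $g(q)=\delta_1+\delta_2q$, and they cross at $\gamma=-\delta_1/\delta_2$. The jump at the threshold is $\delta_2(\tau-\gamma)$. We call $|\tau-\gamma|$ the \emph{offset}. It is the size of the jump relative to the slope change, and it is zero exactly when the threshold is a kink.

The observations arrive in $K$ consecutive batches of nonrandom sizes $n_1,\dots,n_K$, which sum to $n$. A \emph{sampling scheme} specifies each $Q_i$ as a measurable function of the earlier batches and of an auxiliary random variable $\omega$ whose law is free of $\theta$. Estimators and tests may also use $\omega$. The case $K=1$ covers all fixed and random designs, and $K=n$ is fully sequential sampling.

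The upper bounds use the following condition, which permits heteroscedasticity.

\begin{assumption}\label{A1}
Given $\omega$ and the first $i-1$ observations, $U_i$ has distribution $F_{Q_i}$. The unknown distributions $F_q$ satisfy $\int e^{su}dF_q(u)\leq e^{s^2\sigma^2/2}$ for all $s\in\mathbb{R}$ and $q\in[0,1]$.
\end{assumption}

The lower bounds are proved in a special case of it.

\begin{AsmL}
Assumption \ref{A1} holds with $F_q=\mathcal{N}(0,\sigma^2)$ for all $q$.
\end{AsmL}

\noindent\textbf{Notation}. Let $\lambda=\kappa^2/\sigma^2$, and let $N=\lambda n$ be the effective sample size. Throughout, $\kappa$ and $\sigma$ are known and
\begin{equation}
0<\lambda\leq1,\qquad N\geq(4/\eta)^3.\label{standing}
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $\T$ and may change between occurrences; further dependence is shown by a subscript. The bounds hold for each $n$, so they cover the diminishing effect $\kappa=\kappa_0n^{-\varphi}$, $0<\varphi<1/2$, of Hansen (2000) and HLLS. With $n_-$ and $n_+$ the numbers of observations before and after the batch that contains observation $\lceil n/2\rceil$, put $N_\pm=\lambda n_\pm$ and
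\begin{equation}
r=\min\bigl\{N^{-1/3}(1+N_-)^{-1/6},\ N_+^{-1/2}\bigr\},\label{rate}
\end{equation}
where $0^{-1/2}=\infty$. Note that $n_\pm\leq n/2$ and $r\leq1$.

\section{\textbf{ESTIMATORS AND RISK BOUND}}\label{sec:risk}

We first describe a plan that looks at the data once, and then show that no scheme has a smaller order of risk.

\subsection{Design and Estimators}

The four points $0$, $t_0$, $(1+t_1)/2$ and $1$ are called \emph{anchors}. For every threshold in $\T$, the first two are in the lower regime and the last two in the upper regime. For $m\geq8$ and a density $p$ on $\T$, a \emph{block of size $m$ with density $p$} consists of $\lfloor m/8\rfloor$ observations at each anchor and of independent draws of $Q_i$ from $p$ for the remainder. Let
\[
\psi_{z,w}(q)=\frac{w}{\pi\{w^2+(q-z)^2\}}
\]
be the Cauchy density with center $z$ and scale $w$. Let $p_{z,w}$ be this density conditioned on $\T$, so that $p_{z,w}\geq\psi_{z,w}$ on $\T$.

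The least squares criterion of a block is
\[
\Sq(\alpha^*,t)=\sigma^{-2}\sum_{i\in\text{block}}\{Y_i-X_i(t)'\alpha^*\}^2.
\]
Its unconstrained least squares estimator (LSE) $(\widehat\alpha,\widehat\tau)$ is any measurable minimizer over $\mathbb{R}^4\times\T$.

\medskip
\noindent\textbf{Algorithm 1}. Let $m_1\geq0$, $m_2\geq8$ and $M_j=\lambda m_j$.

\smallskip
\noindent\textbf{\emph{STEP 1}} Take a block of size $m_1$ with the uniform density. In each regime, pass a line through the mean responses at its two anchors. Let $\widehat g$ be the upper-regime line minus the lower-regime line, and let $\widehat\gamma$ minimize $|\widehat g|$ over $[-1,2]$. If $m_1<8$, ignore these observations and set $\widehat\gamma=0$.

\smallskip
\noindent\textbf{\emph{STEP 2}} Take a block of size $m_2$ with density $p_{\widehat\gamma,w}$, where
\[
w=\max\{(1+M_1)^{-1/2},\ M_2^{-1/2}\}.
\]

\noindent\textbf{\emph{STEP 3}} Report the LSE $\widehat\tau$ of the second block.
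\medskip

The design rests on two facts. The crossing point can be estimated at the root-$n$ rate whatever the type of the threshold. Also, an observation at $q$ carries information proportional to $(q-\gamma)^2$ about its regime. A density that decays like $(q-\gamma)^{-2}$ therefore gives the same information per unit length at every location more than $w$ from $\gamma$, while keeping a fixed share of its mass within $w$ of $\gamma$.

\begin{proposition}\label{P1}
Under Assumption \ref{A1}, Algorithm 1 satisfies
\[
\sup_{\theta\in\Theta}E|\widehat\tau-\tau|\leq C\rho,\qquad
\rho=\max\bigl\{M_2^{-1/3}(1+M_1)^{-1/6},\ M_2^{-1/2}\bigr\}.
\]
\end{proposition}

\begin{remark}
The first block enters the proof only through the mean squared error of $\widehat\gamma$. By Lemma \ref{Lpilot}(b), it may be replaced by an i.i.d.\ observational sample whose density is bounded below, with $C$ depending on that bound. Only the follow-up has to be experimental.
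\end{remark}

\subsection{Risk Bound}

For given batch sizes, we run Algorithm 1 with the split
\begin{equation}
(m_1,m_2)=\begin{cases}(n_-,\,n-n_-)&\text{if the first term attains the minimum in (\ref{rate})},\\ (n-n_+,\,n_+)&\text{otherwise}.\end{cases}\label{split}
\end{equation}
Either split falls at a batch boundary, so the resulting scheme is feasible.

\begin{theorem}\label{T1}
Let $n_1,\dots,n_K$ be any batch sizes.

\noindent(a) Under Assumption L, every sampling scheme and every estimator $\tau^\dagger$ satisfy
\[
\sup_{\theta\in\Theta}E|\tau^\dagger-\tau|\geq\frac{\eta}{12}\,r.
\]
(b) Under Assumption \ref{A1}, Algorithm 1 with the split (\ref{split}) satisfies
\[
\sup_{\theta\in\Theta}E|\widehat\tau-\tau|\leq Cr.
\]
\end{theorem}

Part (a) uses the pair of hypotheses of HLLS, a kink and a small jump that share the same two lines. No bound $\overline f$ is available here, since a scheme may put a whole batch at one point. Lemma \ref{Lball} takes its place: averaged over the position of the kink, a design based on $m$ earlier observations has density at most $C(1+\lambda m)^{1/2}$ near the kink.

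The table gives some cases for fixed $\lambda$ and $1\leq m\leq n/2$. Its first row is the known rate.
\begin{center}
\begin{tabular}{l|l}\hline
Batch sizes & Order of the minimax risk\\\hline
$n$ & $n^{-1/3}$\\
$m,\ n-m$ (pilot study) & $n^{-1/3}m^{-1/6}$\\
$n-m,\ m$ (follow-up study) & $\min\{n^{-1/3},m^{-1/2}\}$\\
$n/2,\ n/2$ & $n^{-1/2}$\\
$1,\dots,1$ & $n^{-1/2}$\\\hline
\end{tabular}
\end{center}
The order of the batches matters. Any pilot of growing size improves the rate. A follow-up improves it only if its size is of larger order than $n^{2/3}$, even when it is collected one observation at a time.

\begin{corollary}\label{C1}
Let Assumption L hold. If the threshold is known to be a kink, the minimax risk is of order $N^{-1/2}$ for all batch sizes. If the type is unknown, then along any sequence with $N\to\infty$ the minimax risk is of that order if and only if $\limsup\max_kn_k/n<1$.
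\end{corollary}

\section{\textbf{TESTING CONTINUITY}}\label{sec:test}

In model (\ref{model}), the hypothesis of HLLS is $H_0:\tau=\gamma$. Let $(\widetilde\alpha,\widetilde\tau)$ minimize $\Sq$ subject to $\widetilde\delta_1+\widetilde\delta_2\widetilde\tau=0$. On the second block of Algorithm 1 we compute
\[
T_n=\Sq(\widetilde\alpha,\widetilde\tau)-\Sq(\widehat\alpha,\widehat\tau).
\]
This is their quasi-likelihood ratio statistic, scaled by $\sigma^2$ in place of the residual variance.

\begin{theorem}\label{T2}
Let $n_1,\dots,n_K$ be any batch sizes and let $0<\varepsilon<1$.

\noindent(a) Under Assumption L, take any scheme and any test whose rejection probability is at most $\varepsilon$ at every kink in $\Theta$. For each $u\in(0,1]$, its power is at most $\varepsilon+u/2$ at some $\theta\in\Theta$ with offset $u\eta r/3$.

\noindent(b) Under Assumption \ref{A1}, use Algorithm 1 with the split (\ref{split}). There is a critical value $v_\varepsilon$, depending only on $\varepsilon$ and $\T$, such that $P\{T_n>v_\varepsilon\}\leq\varepsilon$ at every kink in $\Theta$, and at every other $\theta\in\Theta$
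\[
P\{T_n\leq v_\varepsilon\}\leq\frac{C_\varepsilon\,r}{|\tau-\gamma|}.
\]
\end{theorem}

Thus the smallest offset that can be detected uniformly is of order $r$. It falls from $N^{-1/3}$ to $N^{-1/2}$ when one batch is divided into two halves. The value $v_\varepsilon$ comes from a tail bound and is conservative.

\section{\textbf{ZOOM-IN PLANS AND THE SIZE OF THE JUMP}}\label{sec:two}

\subsection{Zoom-in Plans}

We call a scheme with an estimator $\tau^\dagger$ a \emph{zoom-in plan with constant $A$} if it has the following form. Before batch $k$, the earlier batches determine an interval $J_k$ of positive length and a density $f_k\leq A/|J_k|$. The $Q_i$ of batch $k$ are independent draws from $f_k$. The estimate $\tau^\dagger$ is a function of the data and lies in every $J_k$.

For example, as in Lan \textit{et al.} (2009), one may sample uniformly from an interval centered at the current estimate and choose the next estimate in that interval. If the lengths at least halve at each stage, this is a zoom-in plan with $A=2$, in which $J_k$ is the sampling interval doubled about its center.

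\begin{theorem}\label{T3}
Under Assumption L, every zoom-in plan with constant $A$ and $K$ batches satisfies
\[
\sup_{\theta\in\Theta}E|\tau^\dagger-\tau|\geq\frac{e^{-2A}}{16(K+1)^2}\,N^{-1/2}\,(\eta^2N)^{3^{-K}/2}.
\]
\end{theorem}

For fixed $A$, the bound is of order $N^{-4/9}$ with two batches and $N^{-13/27}$ with three. A risk of order $N^{-1/2}$ requires $K\geq(1-o(1))\log_3\log N$. The proof applies even when both regression lines are known.

\subsection{Risk at Each Jump Size}

Large jumps are easier to locate than kinks, so we now look beyond the worst case. For the integers $j\geq1$ with $x_j:=2^jN^{-1/2}\leq1$, let
\[
\Theta_j=\{\theta\in\Theta:\ x_j/2\leq|\tau-\gamma|\leq x_j\},\qquad R_j=\sup_{\theta\in\Theta_j}E|\tau^\dagger-\tau|.
\]
Let $L=\lfloor\frac16\log_2N\rfloor$, so that $j\leq L$ exactly when $x_j\leq N^{-1/3}$. By (\ref{standing}), $L\geq1$.

\begin{theorem}\label{T4}
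Let there be two batches of size $n/2$.

\noindent(a) Under Assumption L, every scheme and every estimator satisfy
\[
\sum_{j=1}^L\frac1{Nx_jR_j}\leq C\qquad\text{and}\qquad R_j\geq\frac c{(Nx_j^2)^2}\quad\text{for }j>L.
\]
(b) Under Assumption \ref{A1}, let $a_1,\dots,a_L$ be positive and sum to one. There are a scheme and an estimator whose risk is at most $CN^{-1/2}$ on all of $\Theta$ and for which
\[
R_j\leq\frac C{Nx_ja_j}\quad\text{for }j\leq L,\qquad R_j\leq\frac C{(Nx_j^2)^2}\quad\text{for }j>L.
\]
\end{theorem}

Taking $a_j$ proportional to $1/(Nx_jR_j)$ shows that the conditions in (a) are also sufficient, up to constants. For a single $j\leq L$, the minimax risk over $\Theta_j$ is of order $1/(Nx_j)$. Any one procedure exceeds this by a factor of order at least $\log N$ for some $j\leq L$, and equal weights lose no more. The reason is that the first batch cannot tell these offsets apart, so they have to share the second. Above $N^{-1/3}$ there is no such loss. In particular, one plan has risk $O(N^{-1/2})$ uniformly and $O(N^{-2})$ at offsets of order one within the classes $\Theta_j$.

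\section{\textbf{CONCLUSION}}

In the two-line model, ignorance of the type of the threshold slows the minimax rate only when almost all of the sample is collected in one batch. The improvement requires control of the threshold variable. For purely observational data, such as the growth and debt series analyzed by HLLS, their bound stands.

Three questions are left open. We have not determined the sharp constants. Our plan uses the value of $\kappa/\sigma$, and a version that estimates it and calibrates the test by a bootstrap would be more practical. Finally, the plan extrapolates two lines to their crossing point, and we do not know how many batches are needed when the regimes are only assumed to be smooth.

\appendix
\section{\textbf{PROOFS OF MAIN THEOREMS}}

The lemmas are stated and proved in Appendix B. For the lower bounds, let $P_{\gamma,x}$ be the law of $\omega$ and the data under Assumption L when $\beta=0$, $g(q)=\kappa(q-\gamma)$ and $\tau=\gamma+x$. If two laws $P$ and $P'$ use the same scheme and give $Y_i$ the conditional means $h_i(Q_i)$ and $h_i'(Q_i)$, the chain rule for the Kullback--Leibler divergence gives
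\begin{equation}
d_{KL}(P,P')=\frac1{2\sigma^2}\sum_{i=1}^nE_P\{h_i(Q_i)-h_i'(Q_i)\}^2.\label{kl}
\end{equation}
For the upper bounds, let $\bar\gamma$ be the point of $[-1,2]$ nearest to $\gamma$. For a block of size $m$ with density $p$, and for $v\geq0$ and $\Delta>0$, define
\begin{align*}
D(v)&=\sup\Bigl\{|t-\tau|:\ t\in\T,\ \min_{\alpha^*}\Sq(\alpha^*,t)\leq\Sq(\alpha,\tau)+v\Bigr\},\\
\mathcal I(\Delta)&=\min_I\ \lambda m\int_I(q-\bar\gamma)^2p(q)\,dq.
\end{align*}
The last minimum is over the intervals $I\subset\T$ of length $\Delta$ with endpoint $\tau$, and is $\infty$ if there are none. The LSE satisfies $|\widehat\tau-\tau|\leq D(0)$.

\subsection{\textbf{Proof of Proposition \ref{P1}}}

Note that $\rho=(w/M_2)^{1/3}$, and that $\rho\leq w$ because $w\geq M_2^{-1/2}$. Put $H=2+(\widehat\gamma-\bar\gamma)^2/w^2$. Lemma \ref{Lpilot} gives $EH\leq C$, and Lemma \ref{Lcauchy} gives $p_{\widehat\gamma,w}\geq\psi_{\bar\gamma,w}/H$ on $\T$.

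Let $\Delta\geq\rho$. On at least half of any interval of length $\Delta$ we have $|q-\bar\gamma|\geq\rho/4$, and there
\[
(q-\bar\gamma)^2\psi_{\bar\gamma,w}(q)\geq\frac w\pi\,\frac{\rho^2}{16w^2+\rho^2}\geq\frac{\rho^2}{17\pi w}.
\]
Hence the second block has $\mathcal I(\Delta)\geq cM_2\Delta\rho^2/(wH)=c\Delta/(\rho H)$. Apply Lemma \ref{Lls}(b) conditionally on the first block and integrate over $\Delta\geq\rho$. This yields
\begin{equation}
ED(v)\leq\rho+C_v\,E\int_\rho^\infty e^{-c\Delta/(\rho H)}d\Delta\leq C_v\,\rho.\label{ED}
\end{equation}
Take $v=0$. \hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{T1} and Corollary \ref{C1}}}

(a) Let $x=u\eta r/3$ with $0<u\leq1$. For $\gamma\in[t_0,t_0+\eta/2]$, both $\gamma$ and $\gamma+x$ are in $\T$, and (\ref{kl}) gives
\[
d_{KL}(P_{\gamma,0},P_{\gamma,x})\leq\frac{\lambda x^2}2\sum_{i=1}^nP_{\gamma,0}\{\gamma<Q_i\leq\gamma+x\}.
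\]
For $i\leq n-n_+$, the point $Q_i$ is a function of $\omega$ and the first $n_-$ observations, so Lemma \ref{Lball} applies with $m=n_-$. We bound the other $n_+$ probabilities by one. With the prior $\nu$ of that lemma,
\[
\int d_{KL}(P_{\gamma,0},P_{\gamma,x})\,\nu(\gamma)\,d\gamma
\leq\frac\pi\eta Nx^3(1+N_-)^{1/2}+\frac12N_+x^2
\leq\Bigl(\frac\pi{27}+\frac1{18}\Bigr)u^2\leq\frac{u^2}2,
\]
where the middle step uses (\ref{rate}). By Pinsker's inequality there is a $\gamma$ for which the total variation distance satisfies
\begin{equation}
d_{TV}(P_{\gamma,0},P_{\gamma,x})\leq u/2.\label{tv}
\end{equation}
Since $|\tau^\dagger-\gamma|+|\tau^\dagger-\gamma-x|\geq x$, the risks under these two laws sum to at least $x(1-d_{TV})$. For $u=1$, the larger risk is at least $x/4=\eta r/12$.

(b) In the first case of (\ref{split}), $M_1=N_-$ and $m_2\geq M_2\geq N/2>8$. Since $1+N_-\leq2N$, both terms of $\rho$ are at most $Cr$. In the second case, $N_+^{-1/2}<N^{-1/3}$, so $m_2\geq N_+>N^{2/3}>8$. Also $M_1\geq M_2$, so $\rho=M_2^{-1/2}=r$. Proposition \ref{P1} completes the proof.

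For the corollary, suppose that $\tau=\gamma$ is known. By Lemma \ref{Lpilot}, $\widehat\gamma$ computed from one block of size $n$ has risk at most $CN^{-1/2}$. Conversely, apply Lemma \ref{Lball} with $m=n$, $Z=\tau^\dagger+x/2$ and $x=\eta(1+N)^{-1/2}/(4\pi)$. It shows that $|\tau^\dagger-\gamma|\geq x/2$ with average probability at least $1/2$, so the maximal risk is at least $cN^{-1/2}$.

When the type is unknown, $rN^{1/2}=\min\{(N/(1+N_-))^{1/6},(N/N_+)^{1/2}\}$. As $N\to\infty$, this is bounded if and only if $\liminf(n_-+n_+)/n>0$. The middle batch has size $n-n_--n_+$ and every other batch has size at most $n/2$, which gives the stated condition. \hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{T2}}}

Part (a) follows from (\ref{tv}). For (b), let $\Xi$ be the variable of Lemma \ref{Lls}(a) for the second block. That lemma gives $\Sq(\widehat\alpha,\widehat\tau)\geq\Sq(\alpha,\tau)-\Xi$. Under $H_0$ we also have $\Sq(\widetilde\alpha,\widetilde\tau)\leq\Sq(\alpha,\tau)$, so $T_n\leq\Xi$. Choose $v=v_\varepsilon$ so that the tail bound for $\Xi$ at $v$ is at most $\varepsilon$.

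Now let $\theta$ be arbitrary and suppose that $T_n\leq v$. Then $\Sq(\widetilde\alpha,\widetilde\tau)\leq\Sq(\alpha,\tau)+v$, so $|\widetilde\tau-\tau|\leq D(v)$. The constraint $\widetilde\delta_1+\widetilde\delta_2\widetilde\tau=0$ and Lemma \ref{Lls}(a) give
\[
\kappa|\widetilde\tau-\gamma|\leq|g(\widetilde\tau)|\leq\sqrt2\,\|\widetilde\delta-\delta\|\leq C\sigma\{(\Xi+v)/m_2\}^{1/2}.
\]
Therefore
\[
|\tau-\gamma|\,\I\{T_n\leq v\}\leq D(v)+CM_2^{-1/2}(\Xi+v)^{1/2}.
\]
Take expectations, and use (\ref{ED}) and $M_2^{-1/2}\leq\rho\leq Cr$. \hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{T3}}}

We partition the sample space according to the first interval that is too short. This device follows the lower bounds for batched bandits of Gao \textit{et al.} (2019).

Fix $\gamma=t_0$ and write $P_x=P_{\gamma,x}$, with expectation $E_x$. Let $y_k=N^{-1/2}(\eta^2N)^{3^{-k}/2}$. This sequence decreases from $y_0=\eta$ and satisfies $Ny_k^3=y_{k-1}$. Put $J_{K+1}=\{\tau^\dagger\}$, and let $\zeta$ be the first $k\in\{1,\dots,K+1\}$ with $|J_k|<y_{k-1}/2$. Fix $k$ with $P_0\{\zeta=k\}\geq1/(K+1)$. Let $x=y_{k-1}$, and let $\Lambda$ be the likelihood ratio of $P_0$ to $P_x$ for the first $k-1$ batches. We claim that
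\begin{equation}
E_0[\Lambda\,\I\{\zeta\geq k\}]\leq e^{2A}.\label{chi}
\end{equation}
If $k=1$, then $\Lambda=1$. Otherwise, consider a batch $l\leq k-1$ and a past for which $|J_l|\geq y_{l-1}/2$, so that $f_l\leq2A/y_{k-2}$. Given this past, the observations of batch $l$ contribute independent factors to $\Lambda$. Each has $P_0$-mean
\[
\int\exp\bigl[\lambda(q-\gamma)^2\,\I\{\gamma<q\leq\gamma+x\}\bigr]f_l(q)\,dq
\leq1+\frac{4A\lambda x^3}{3y_{k-2}}=1+\frac{4A}{3n},
\]
because $e^s\leq1+2s$ on $[0,1]$. Conditioning successively on the batches proves (\ref{chi}).

Let $B\subset\{\zeta=k\}$ be determined by the first $k-1$ batches. The Cauchy--Schwarz inequality and (\ref{chi}) give
\[
P_0(B)^2=\{E_x(\Lambda\I_B)\}^2\leq P_x(B)\,E_0(\Lambda\I_B)\leq e^{2A}P_x(B).
\]
On $\{\zeta=k\}$ we have $|J_k|<x/2$, so $J_k$ is at distance at least $x/4$ from $\gamma$ or from $\gamma+x$. Call the corresponding subevents $B_0$ and $B_1$. Both are determined by the first $k-1$ batches, and one has $P_0$-probability at least $1/\{2(K+1)\}$. Hence
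\[
\max\{P_0(B_0),P_x(B_1)\}\geq\frac{e^{-2A}}{4(K+1)^2}.
\]
Since $\tau^\dagger\in J_k$, the risk under $P_0$ or under $P_x$ is at least $x/4$ times this bound. Finally, $x\geq y_K$. \hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{T4}}}

(a) Take $\beta=0$ and $g(q)=\kappa(q-\gamma)$. Let $P^{s,t}$ be the law under which the first batch is generated with threshold $s$ and the second with threshold $t$. Let $\mu_1(I)$ and $\mu_2(I)$ be the expected numbers of design points of the two batches in $I$ under $P^{s,t}$. The measure $\mu_1$ is free of all parameters, and $\mu_2$ is free of $t$.

Suppose that $s\leq t<t+\Delta$ all lie in $\T\cap[\gamma,\gamma+x]$ and that
\begin{equation}
\lambda x^2\mu_1((s,t+\Delta])\leq1/\eta,\qquad\lambda x^2\mu_2((t,t+\Delta])\leq1.\label{cells}
\end{equation}
By (\ref{kl}), $d_{KL}(P^{s,t},P^{t',t'})\leq1/\eta$ for both $t'=t$ and $t'=t+\Delta$. For one of these values, the event $B=\{|\tau^\dagger-t'|\geq\Delta/2\}$ has $P^{s,t}(B)\geq1/2$. The data processing bound $P(B)\log\{1/P'(B)\}\leq d_{KL}(P,P')+\log2$ then gives $P^{t',t'}(B)\geq e^{-2/\eta}/4$. So (\ref{cells}) forces a risk of at least $c\Delta$ at threshold $t$ or $t+\Delta$.

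For $0<u\leq\eta$, the set $\T$ contains at least $\eta/(2u)$ disjoint intervals $(s,s+u]$. One of them satisfies
\begin{equation}
\mu_1((s,s+u])\leq nu/\eta.\label{thin}
\end{equation}

\emph{The case $j\leq L$.} Choose $s$ by (\ref{thin}) with $u=N^{-1/3}$, and set $\gamma=s$. This choice is the same for all $j\leq L$. The numbers $e_j=\mu_2((\gamma+x_j/2,\gamma+x_j])$ therefore sum to at most $n/2$. Cut $(\gamma+x_j/2,\gamma+x_j]$ into $k_j=1+\lfloor\lambda x_j^2e_j\rfloor$ equal cells. A cell $(t,t+\Delta]$ of smallest $\mu_2$-measure satisfies (\ref{cells}) with $x=x_j$, and both endpoints give parameters in $\Theta_j$. Thus $R_j\geq cx_j/k_j$, and
\[
\sum_{j\leq L}\frac1{Nx_jR_j}\leq C\sum_{j\leq L}\frac{k_j}{Nx_j^2}\leq C\sum_{j\leq L}\Bigl(4^{-j}+\frac{e_j}n\Bigr)\leq C.
\]

\emph{The case $j>L$.} Let $u=1/(2Nx_j^2)$, which is at most $\min\{\eta,x_j/2\}$. Choose $s$ by (\ref{thin}) and set $\gamma=s-x_j/2$. Every threshold in $[s,s+u]$ gives a parameter in $\Theta_j$. Cut $(s,s+u]$ into $\lceil Nx_j^2\rceil$ equal cells. A cell of smallest $\mu_2$-measure satisfies (\ref{cells}) with $x=x_j$. Hence $R_j\geq cu/\lceil Nx_j^2\rceil\geq c(Nx_j^2)^{-2}$.

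(b) Let the first batch be a block with the uniform density. Compute from it $\widehat\gamma$ and the LSE $\widehat\tau_1$, and put
\[
\widehat x=\max\{N^{-1/3},|\widehat\tau_1-\widehat\gamma|\},\qquad\widehat u=1/(N\widehat x^2),\qquad w=(N/2)^{-1/2}.
\]
Let the second batch be a block with density
\[
p=\frac13\,p_{\widehat\gamma,w}+\frac13\sum_{j\leq L}a_j\,p_{\widehat\gamma,x_j}+\frac13\,p_{\widehat\tau_1,\widehat u},
\]
and let $\tau^\dagger$ be its LSE. The first component and the proof of Proposition \ref{P1} give the bound $CN^{-1/2}$ on $\Theta$.

Let $\theta\in\Theta_j$ and $x=|\tau-\gamma|$. Then $\bar\gamma=\gamma$. The set $\{q:|q-\gamma|<x/3\}$ has length $2x/3$ and is at distance $2x/3$ from $\tau$. Consequently,
\begin{equation}
|q-\gamma|\geq x_j/6\ \text{ on at least half of every interval with endpoint }\tau.\label{half}
\end{equation}

\emph{The case $j\leq L$.} By Lemma \ref{Lcauchy}, $p\geq a_j\psi_{\gamma,x_j}/(3H)$ on $\T$, with $H=2+(\widehat\gamma-\gamma)^2/x_j^2$. By Lemma \ref{Lpilot}, $EH\leq C$. Where $|q-\gamma|\geq x_j/6$, we have $(q-\gamma)^2\psi_{\gamma,x_j}(q)\geq x_j/(37\pi)$. So (\ref{half}) gives $\mathcal I(\Delta)\geq cNa_jx_j\Delta/H$ for all $\Delta$. Integrating the bound of Lemma \ref{Lls}(b) yields $R_j\leq C/(Nx_ja_j)$.

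\emph{The case $j>L$.} Put $u=1/(Nx_j^2)$, so that $u<N^{-1/3}<x_j$. By (\ref{half}), the first block has $\mathcal I(\Delta)\geq c\Delta/u$. Lemmas \ref{Lpilot} and \ref{Lls}(b) then show that
\[
G=2+|\widehat\tau_1-\tau|/u+N^{1/2}|\widehat\gamma-\gamma|
\]
satisfies $EG^8\leq C$. The distance $|\widehat\tau_1-\widehat\gamma|$ differs from $x$ by at most $(G-2)N^{-1/3}$. It follows that $\widehat x\leq Gx_j$ and $x_j\leq2x\leq2G\widehat x$, so $G^{-2}\leq\widehat u/u\leq4G^2$. By Lemma \ref{Lcauchy}, $p\geq\psi_{\tau,u}/(3H)$ on $\T$, where now
\[
H=\frac{u^2+\widehat u^2+(\widehat\tau_1-\tau)^2}{u\widehat u}\leq5G^2+G^4\leq3G^4.
\]
Within distance $u$ of $\tau$ we have $\psi_{\tau,u}\geq1/(2\pi u)$. By (\ref{half}), the second block thus has $\mathcal I(\Delta)\geq c\min\{\Delta,u\}/(u^2H)$. Given the first block, Lemma \ref{Lls}(b) bounds the risk by
\[
C\int_0^1e^{-c\min\{\Delta,u\}/(u^2H)}d\Delta\leq Cu^2H+Ce^{-c/(uH)}\leq Cu^2H^2.
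\]
Taking expectations gives $R_j\leq Cu^2$. \hfill$\blacksquare$

\section{\textbf{AUXILIARY LEMMAS}}

The first lemma is a small-ball relative of the van Trees inequality and uses the same prior and score identity; see Gill and Levit (1995).

\begin{lemma}\label{Lball}
Let Assumption L hold, and let $\nu(\gamma)=(4/\eta)\sin^2\{2\pi(\gamma-t_0)/\eta\}$ on $[t_0,t_0+\eta/2]$. For any scheme, any real function $Z$ of $\omega$ and the first $m\geq0$ observations, and any $x>0$,
\[
\int P_{\gamma,0}\{\gamma<Z\leq\gamma+x\}\,\nu(\gamma)\,d\gamma\leq\frac{2\pi}\eta\,x\,(1+\lambda m)^{1/2}.
\]
\end{lemma}

\noindent\textit{Proof}. Condition on $\omega$. Then $Q_i=q_i(Y_1,\dots,Y_{i-1})$ for functions $q_i$ that are free of $\gamma$. With $\phi_\sigma$ the $\mathcal N(0,\sigma^2)$ density, the joint density of $\gamma$ and $y=(y_1,\dots,y_m)$ is
\[
h(\gamma,y)=\nu(\gamma)\prod_{i\leq m}\phi_\sigma\{y_i-\kappa(q_i-\gamma)_+\}.
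\]
For each $y$, it is Lipschitz in $\gamma$ and vanishes at both ends of the support of $\nu$. Hence $\sup_\gamma h\leq\frac12\int|\partial_\gamma h|\,d\gamma$, and the probability in question is
\[
\int\!\!\int_{Z(y)-x}^{Z(y)}h\,d\gamma\,dy\leq\frac x2\iint|\partial_\gamma h|\,d\gamma\,dy
=\frac x2\,E\Bigl|\frac{\nu'(\gamma)}{\nu(\gamma)}-\frac\kappa{\sigma^2}\sum_{i\leq m}U_i\,\I\{Q_i>\gamma\}\Bigr|.
\]
Given $\gamma$, the summands are martingale differences. The variable inside the absolute value therefore has second moment at most $\int\nu'^2/\nu+\lambda m=16\pi^2/\eta^2+\lambda m$. Apply the Cauchy--Schwarz inequality. \hfill$\blacksquare$

\begin{lemma}\label{Lpilot}
Let Assumption \ref{A1} hold.

\noindent(a) For each $k\geq1$, Step 1 of Algorithm 1 gives $E|\widehat\gamma-\bar\gamma|^k\leq C_k(1+M_1)^{-k/2}$.

\noindent(b) Suppose instead that the first $m_1$ values $Q_i$ are i.i.d.\ with density at least $\underline f>0$ on $[0,1]$, and that the lines are fitted by least squares on $\{Q_i\leq t_0\}$ and $\{Q_i>t_1\}$. Then the bound holds for $k=2$, with a constant that also depends on $\underline f$.
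\end{lemma}

\noindent\textit{Proof}. Since $|\widehat\gamma-\bar\gamma|\leq3$, we may assume $M_1\geq8$. Let $e=\sup_{[-1,2]}|\widehat g-g|$. The definition of $\widehat\gamma$ gives $|g(\widehat\gamma)|\leq|g(\bar\gamma)|+2e$. On $[-1,2]$ we have $|g(q)|=|g(\bar\gamma)|+|\delta_2||q-\bar\gamma|$. Hence $|\widehat\gamma-\bar\gamma|\leq2e/\kappa$.

In (a), $e$ is at most $C$ times the largest absolute value of four averages, each of at least $m_1/16$ independent sub-Gaussian errors. So $Ee^k\leq C_k(\sigma^2/m_1)^{k/2}$.

In (b), let the constants depend on $\underline f$. By Chebyshev's inequality, both Gram matrices have smallest eigenvalue at least $cm_1$ outside a design event of probability at most $C/m_1$. On that exceptional event use $|\widehat\gamma-\bar\gamma|\leq3$. Outside it, the conditional mean of $e^2$ is at most $C\sigma^2/m_1$. \hfill$\blacksquare$

\begin{lemma}\label{Lcauchy}
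For all $z,z'\in\mathbb R$ and $w,w'>0$, we have $\psi_{z',w'}\geq\psi_{z,w}/H$, where $H=\{w^2+w'^2+(z-z')^2\}/(ww')$.
\end{lemma}

\noindent\textit{Proof}. Let $b=w^2+(q-z)^2$. The Cauchy--Schwarz inequality gives $(q-z')^2\leq b\{1+(z-z')^2/w^2\}$, and clearly $w'^2\leq bw'^2/w^2$. Adding these gives $w'^2+(q-z')^2\leq bHw'/w$. \hfill$\blacksquare$

\begin{lemma}\label{Lls}
Under Assumption \ref{A1}, consider a block of size $m\geq8$ with any density $p$ on $\T$. For $t\in\T$, let $I_t=(\min\{t,\tau\},\max\{t,\tau\}]$ and $V(t)=\sigma^{-2}\sum_ig(Q_i)^2\,\I\{Q_i\in I_t\}$.

\noindent(a) There are a constant $c_0>0$, depending only on $\T$, and a variable $\Xi\geq0$ with $P\{\Xi>y\}\leq Ce^{-cy}$ for all $y$, such that for all $(\alpha^*,t)\in\mathbb R^4\times\T$,
\[
\Sq(\alpha^*,t)-\Sq(\alpha,\tau)\geq c_0\{m\sigma^{-2}\|\alpha^*-\alpha\|^2+V(t)\}-\Xi.
\]
(b) For all $v\geq0$ and $\Delta>0$, $P\{D(v)>\Delta\}\leq C_v\,e^{-c\,\mathcal I(\Delta)}$.
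\end{lemma}

\noindent\textit{Proof}. (a) Rescale so that $\sigma=1$ and condition on the design, so that the errors are independent. Define vectors $e$ and $b$ by
\[
e_i=X_i(t)'(\alpha^*-\alpha),\qquad b_i=g(Q_i)\,(\I\{Q_i>t\}-\I\{Q_i>\tau\}).
\]
Then $\|b\|^2=V(t)$ and
\[
\Sq(\alpha^*,t)-\Sq(\alpha,\tau)=\|e+b\|^2-2U'e-2U'b.
\]
At the anchors $b_i=0$, and $X_i(t)$ takes four linearly independent values that do not depend on $t$, each at least $m/16$ times. Hence $\|e+b\|^2\geq cm\|\alpha^*-\alpha\|^2$. Since $\|e\|^2\leq4m\|\alpha^*-\alpha\|^2$, it follows that $V(t)\leq2\|e+b\|^2+2\|e\|^2\leq C\|e+b\|^2$. So for some $c_0>0$,
\[
\|e+b\|^2\geq2c_0\{m\|\alpha^*-\alpha\|^2+V(t)\}.
\]
Put
\[
W_1=\sup_t\frac1m\Bigl\|\sum_iX_i(t)U_i\Bigr\|^2,\qquad W_2=\sup_t\{2U'b-c_0V(t)\}\geq0.
\]
We have $2U'e\leq c_0m\|\alpha^*-\alpha\|^2+W_1/c_0$, so the inequality holds with $\Xi=W_1/c_0+W_2$.

Each of the four coordinates of $\sum_iX_i(t)U_i$ is a partial sum, in decreasing order of $Q_i$, of the errors with weights in $[0,1]$. The exponential maximal inequality gives $P\{W_1>y\}\leq8e^{-y/8}$. As $t$ moves away from $\tau$ in either direction, $\exp\{c_0U'b-c_0^2V(t)/2\}$ is a nonnegative supermartingale that starts at one. Its maximal inequality gives $P\{W_2>y\}\leq2e^{-c_0y/2}$.

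(b) The function $V$ is nondecreasing as $t$ moves away from $\tau$. By (a), $D(v)>\Delta$ therefore implies $c_0V(t)\leq\Xi+v$ for some $t\in\{\tau-\Delta,\tau+\Delta\}\cap\T$. Fix one of these at most two values of $t$. Since $|g(q)|\geq\kappa|q-\bar\gamma|$ on $\T$,
\[
V(t)\geq\sum_i\lambda(Q_i-\bar\gamma)^2\,\I\{Q_i\in I_t\},
\]
where the sum runs over the at least $m/2$ draws from $p$. Its terms are independent and lie in $[0,4]$, and its mean $\mu$ is at least $\mathcal I(\Delta)/2$. Chernoff's inequality gives $P\{V(t)\leq\mu/2\}\leq e^{-\mu/32}$. If instead $V(t)>\mu/2$ and $c_0V(t)\leq\Xi+v$, then $\Xi>c_0\mathcal I(\Delta)/4-v$. By (a), this has probability at most $C_ve^{-c\,\mathcal I(\Delta)}$. \hfill$\blacksquare$

\section*{\textbf{REFERENCES}}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Castro, R. M. and Nowak, R. D. (2008). Minimax bounds for active learning. \textit{IEEE Transactions on Information Theory} 54, 2339--2353.

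Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. \textit{Annals of Statistics} 21, 520--533.

Chen, Y. (2021). Jump or kink: on super-efficiency in segmented linear regression breakpoint estimation. \textit{Biometrika} 108, 215--222.

Feder, P. I. (1975). On asymptotic distribution theory in segmented regression problems: identified case. \textit{Annals of Statistics} 3, 49--83.

Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. \textit{Advances in Neural Information Processing Systems} 32.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli} 1, 59--79.

Hall, P. and Molchanov, I. (2003). Sequential methods for design-adaptive estimation of discontinuities in regression curves and surfaces. \textit{Annals of Statistics} 31, 921--941.

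Hansen, B. E. (2000). Sample splitting and threshold estimation. \textit{Econometrica} 68, 575--603.

Hansen, B. E. (2017). Regression kink with an unknown threshold. \textit{Journal of Business and Economic Statistics} 35, 228--240.

Hidalgo, J., Lee, H., Lee, J. and Seo, M. H. (2022). Minimax risk in estimating kink threshold and testing continuity. arXiv:2203.00349.

Hidalgo, J., Lee, J. and Seo, M. H. (2019). Robust inference for threshold regression models. \textit{Journal of Econometrics} 210, 291--309.

Lan, Y., Banerjee, M. and Michailidis, G. (2009). Change-point estimation under adaptive sampling. \textit{Annals of Statistics} 37, 1752--1791.

Mallik, A., Banerjee, M. and Michailidis, G. (2014). M-estimation in multistage sampling procedures. arXiv:1401.1403.

Tang, R., Banerjee, M. and Michailidis, G. (2011). A two-stage hybrid procedure for estimating an inverse regression function. \textit{Annals of Statistics} 39, 956--989.

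\endgroup
\end{document}
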